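# Bipower estimators of the continuous part of a regression function with closely spaced jump points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function, observed with noise at $n$ equally spaced points, is the sum of a continuous trend and a step function whose unknown jump points are more than $\delta$ apart. We ask how small $\delta$ may be if the trend is still to be recovered, uniformly over the number and sizes of the jumps. For continuously differentiable trends and normal errors, this is possible if and only if $n^{3/8}\delta\to\infty$. The range includes spacings at which jumps of nonvanishing total size cannot be located individually. For a linear trend and $\delta\ge n^{-1/2}$, the minimax rate for the slope, and for the sum of the jump sizes, is $n^{-1/2}\delta^{-4/3}$. For $\delta\ge n^{-3/8}$ we also find the minimax rate for the derivative of a trend of any Hölder smoothness greater than one. Over a Lipschitz ball the critical exponent is $1/3$ instead of $3/8$. The upper bounds need only independent centered errors with bounded fourth moments.

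*Key words and phrases.* Jump point, minimum spacing, trend, bipower, minimax rate, nonparametric regression.

## 1. Introduction

A long record often changes in two ways, by drifting and by jumping, and one wants to know how much of the change is due to each. The position of a GPS station, for example, drifts with the ground and jumps when equipment is replaced, and unrecorded jumps distort the estimated velocity [Williams (2003)]. The usual remedy is to find the jumps and subtract them. It fails when there are many jumps, each too small to be seen, whose sum is comparable to the drift.

Wu and Chu (1993) write the regression function as $m=r+\psi$, where $r$ is continuous and $\psi$ is a step function. They estimate the jumps from differences of kernel estimators, assuming that $r$ is Lipschitz and that the jump points are separated by a constant $\delta$, which may be arbitrarily small. Our question concerns this constant. How fast may $\delta$ decrease with the sample size before $r$ and $\psi$ can no longer be told apart?

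Earlier work on such models is mainly about individual jumps. Yin (1988) and Müller (1992) treat fixed jumps. Wu and Zhou (2019) let the number of jumps diverge and detect sizes down to order $n^{-1/3}$, apart from a logarithm. Pein (2021) fits both components by combining the fused lasso with kernel smoothing. Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2021) use the spacing to estimate the error variance and the sum of *squared* jump sizes without locating the jumps. These quantities do not determine the signed contribution of the jumps. We know of no earlier minimax rate for the trend in terms of the spacing.

We show that, for normal errors and continuously differentiable $r$, the critical spacing is $n^{-3/8}$. This is smaller than $n^{-1/3}$, the spacing below which jumps of size comparable to $\delta$ cannot be located. For Lipschitz $r$ the exponent $1/3$ cannot be improved.

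Two ideas come from other fields. Multiplying neighboring increments so that an isolated jump has little effect is the principle of bipower variation [Barndorff-Nielsen and Shephard (2004)]. Recovering a signal from third-order statistics when its separated occurrences cannot be located is the principle of multi-target detection [Bendory, Boumal, Leeb, Levin and Singer (2019); see also Balanov, Kreymer and Bendory (2025) and Abraham, Balanov, Bendory and Esteve-Yagüe (2025)]. There the repeated signal is the target. Here the jumps have arbitrary sizes and the target is the background.

Section 2 defines the estimators, Section 3 states the results and Section 4 proves them.

## 2. Regression settings and bipower estimators

We observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{2.1}$$
where
$$m=r+\psi,\qquad \psi=\sum_{j=1}^p d_jI_{[t_j,1]}.\tag{2.2}$$
For $0<\delta\le1/10$, let $\Psi_\delta$ be the set of all such $\psi$ whose jump points lie in $[\delta,1-\delta]$ and are more than $\delta$ apart. Both $p\ge0$ and the real numbers $d_j$ are otherwise unrestricted. The total jump is $\psi(1)=\sum_jd_j$.

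For $\alpha>1$, let $\nu$ be the largest integer strictly less than $\alpha$. The class $\mathcal H(\alpha,L)$ consists of the functions on $[0,1]$ with $|r^{(\nu)}(x)-r^{(\nu)}(y)|\le L|x-y|^{\alpha-\nu}$.

To motivate the estimator, split a stretch shorter than $\delta$ into three windows. In each, take the difference between the means of the two halves, scaled to be a slope. Up to scale, this is the statistic $S$ of Wu and Chu with the rectangular kernels of their Remark 3. Suppose that $r$ is linear and that we subtract a trial slope which is wrong by $e$. At most one window contains a jump, so the three expectations are $e$, $e$ and $e+\lambda$ in some order, with $\lambda$ unknown. The sum of the pairwise products of their squares is
$$e^4+2e^2(e+\lambda)^2\ \ge\ \tfrac25e^2(e^2+\lambda^2).\tag{2.3}$$
It vanishes only at $e=0$, whatever $\lambda$ is.

Now average over $K$ stretches, in each of which the noise has size $s$. For small $e$, the fluctuation that depends on $e$ has size $|e|s^3K^{-1/2}$. Comparison with $e^4$ suggests the error $sK^{-1/6}$. Two refinements make this work. We replace each square by a product of independent statistics, and we screen out very large jumps.

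Fix an integer $\nu\ge1$ and an interval $A\subset[0,1]$ of length $g$, and put $h=\min(\delta,g)$. Let $\ell$ be the largest even integer not exceeding $c_0nh$, where $c_0=c_0(\nu)$ is a sufficiently small constant. A *block* consists of $\ell$ consecutive design points. A *half-cell* consists of $7\nu+8$ consecutive blocks, numbered from $0$. Its *guard blocks* are $0,7,\dots,7(\nu+1)$, and its *core* consists of blocks $1,\dots,6$. A *cell* consists of two consecutive half-cells. Starting from the left, place as many consecutive cells in $A$ as will fit, and let $K$ be their number.

For each half-cell compute the pilot statistic
$$P=\frac n\ell\sum_{a=0}^{\nu+1}(-1)^a\binom{\nu+1}{a}\bar Y_{7a},$$
where $\bar Y_j$ is the mean over block $j$. In each cell keep the half with the smaller $|P|$, taking the first in case of a tie. For $w\in\{1,2,3\}$ and $q\in\{0,1\}$, define
$$D_{k,wq}f=\frac{2n}{\ell^2}\sum_i\{f(x_{i+\ell})-f(x_i)\}.$$
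The sum is over the indices $i\equiv q\pmod 2$ in block $2w-1$ of the half kept in cell $k$. Thus $D_kf\in\mathbb R^6$, and each coordinate is an average of difference quotients. The vectors $D_kY$ and $D_k\varepsilon$ are defined in the same way. Put
$$G(a)=\sum_{1\le w<w'\le3}a_{w0}a_{w1}a_{w'0}a_{w'1},\qquad \Gamma(b)=\frac1K\sum_{k=1}^KG(D_kY-D_kb).\tag{2.4}$$

The *bipower estimator* of $r'$ on $A$ is $\hat b'$, where $\hat b$ minimizes $\Gamma$ over a class $\mathcal B$ of trial functions. When $\mathcal B$ consists of the linear functions, this amounts to minimizing a quartic polynomial in one variable.

If $1/g$ is an integer, apply the construction on each interval of the regular partition of mesh $g$. Let $\hat r$ be the integral from $0$ of the resulting derivative estimate. It estimates $r-r(0)$. Let $\hat\psi(1)$ be the mean of $Y_i-\hat r(x_i)$ over $x_i>1-\delta$ minus its mean over $x_i<\delta$.

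## 3. Results

We use one of two assumptions on the errors. The second implies the first and is needed only for lower bounds.

(A.1) The $\varepsilon_i$ are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^4\le3\sigma^4$.

(A.2) The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

The trend and the trial functions satisfy one of the following conditions, which also define a bias term $\omega$.

(B.1) $r\in C^1[0,1]$, $\nu=1$, $\mathcal B$ is the class of linear functions and $\omega=\sup_{x,y\in A}|r'(x)-r'(y)|$.

(B.2) $r\in\mathcal H(\alpha,L)$ with $\alpha>2$, $\nu$ is the integer associated with $\alpha$, $\mathcal B=\mathcal H(\alpha,L)$ and $\omega=Lg^{\alpha-1}$.

Theorem 1 bounds the risk of the estimator and Theorem 2 shows that the bound is sharp. Theorems 3 and 4 give the critical spacings. By minimax risk we mean minimax root mean square error.

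**THEOREM 1.** *Assume (A.1), either (B.1) or (B.2), and $\delta,g\ge n^{-1/2}$. There are $C$ and $n_0$, depending only on $\nu$, such that for $n\ge n_0$ and all $\psi\in\Psi_\delta$,*
$$\Big(E\sup_A|\hat b'-r'|^2\Big)^{1/2}\le C\big(\omega+\sigma n^{-1/2}h^{-4/3}g^{-1/6}\big).\tag{3.1}$$

**THEOREM 2.** *Assume (A.2), and let $n$ be sufficiently large.*

(i) *Let $n^{-1/2}\le\delta\le1/10$. Over linear $r$ and $\psi\in\Psi_\delta$, the minimax risks for the slope and for $\psi(1)$ are both, within absolute constant factors,*
$$\sigma n^{-1/2}\delta^{-4/3}.\tag{3.2}$$

(ii) *Let $\alpha>1$, $L>0$, $x_0\in[0,1]$ and $n^{-3/8}\le\delta\le1/10$. Over $r\in\mathcal H(\alpha,L)$ and $\psi\in\Psi_\delta$, the minimax risk for $r'(x_0)$ is, within factors depending only on $\alpha$, $L$ and $\sigma$,*
$$n^{-(\alpha-1)/(2\alpha+1)}+\big(n\delta^{8/3}\big)^{-3(\alpha-1)/(6\alpha-5)}.\tag{3.3}$$

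*The estimators of Section 2 attain these rates under (A.1).*

In the next two theorems $\sigma$ is fixed and $\delta=\delta_n\le1/10$.

**THEOREM 3.** (i) *Assume (A.1) and $n^{3/8}\delta\to\infty$. Use $\nu=1$, linear trial functions and $1/g=\lceil(n\delta^{8/3})^{1/4}\rceil$. Then, for every $r\in C^1[0,1]$,*
$$\sup_{\psi\in\Psi_\delta}E\Big\{\sup_x|\hat r(x)-r(x)+r(0)|^2+|\hat\psi(1)-\psi(1)|^2\Big\}\to0.$$
*The convergence is uniform over any family of trends with equicontinuous derivatives.*

(ii) *Assume (A.2) and $\liminf n^{3/8}\delta<\infty$. There is $\beta>0$ such that no estimator of $r(1)-r(0)$, or of $\psi(1)$, is consistent uniformly over $\psi\in\Psi_\delta$ and the two trends $r(x)=\pm\beta x$.*

**THEOREM 4.** *Fix $L>0$. Consider estimation of $r(1)-r(0)$, or of $\psi(1)$, over all $L$-Lipschitz $r$ and all $\psi\in\Psi_\delta$. Under (A.1), a uniformly consistent estimator exists if $n\delta^3\to\infty$. Under (A.2), none exists if $\liminf n\delta^3\log n<\infty$.*

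**REMARK 1 (The cost of unknown jump points).** If the jump points are known and $r$ is linear, least squares with one intercept per segment has worst-case error of order $\sigma n^{-1/2}\delta^{-1}$ for the slope. By (3.2), not knowing them costs a factor of order $\delta^{-1/3}$. By (3.3), the jumps do not affect the rate for the derivative when $\delta\ge n^{-1/(2\alpha+1)}$, since the first term, which is the rate without jumps [Stone (1980)], then dominates.

**REMARK 2 (Jumps that cannot be located).** Let $n^{-3/8}\ll\delta\ll n^{-1/3}$, and consider jumps of size $\delta$ at spacing $2\delta$. Their sum is about $1/2$. Deleting one and adding its size to the next changes the normal distribution of the data by $O(n\delta^3/\sigma^2)=o(1)$ in Kullback–Leibler divergence. So the presence of any particular jump cannot be established. Theorem 3 nevertheless recovers their sum.

**REMARK 3 (How the spacing is used).** One could treat the differences affected by jumps as outliers. With a small fixed fraction of arbitrary mean shifts among $K$ normal observations, the optimal error for the common mean improves on that of one observation only by $(\log K)^{-1/2}$ [Kotekal and Gao (2024)]. Knowing that at most one member of each triple is shifted improves this factor to $K^{-1/6}$. The same exponent occurs for two-component mixtures [Heinrich and Kahn (2018)].

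**REMARK 4 (Differentiable and Lipschitz trends).** The term $e^2\lambda^2$ in (2.3) says that larger jumps make the criterion steeper. This offsets their interaction with the local variation of $r'$, which is why any modulus of continuity suffices in Theorem 3. In a Lipschitz ball, $r'$ can change by a constant from one cell to the next, and the lower bound of Theorem 4 uses that freedom.

**REMARK 5 (Limitations).** The estimators require a lower bound $\delta$ on the spacing, and we do not treat adaptation to $\delta$ or $\alpha$. For nonlinear trends we claim a sharp rate only for $r'$. For $r$ and $\psi(1)$ we determine the critical spacing, and in Theorem 4 only its exponent. The constants have not been optimized, and finite-sample performance has not been studied.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and TV for total variation distance.

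**LEMMA 1.** *Suppose that $|a_{wq}-e-\lambda I\{w=w_0\}|\le\eta$ for all $w,q$ and some $w_0$. Then*
$$G(a)\ge\tfrac15e^2(e^2+\lambda^2)-C\eta^2(\eta^2+\lambda^2).$$
*If $e=0$, then also $|G(a)|\le C\eta^2(\eta^2+\lambda^2)$.*

PROOF. For $\eta=0$, $G(a)$ is the left side of (2.3). The inequality in (2.3) holds because the form $13e^2+20e\lambda+8\lambda^2$ is positive definite. In each monomial of $G$, at most two factors involve $\lambda$. Hence the perturbation changes $G$ by at most
$$12\eta(|e|+\eta)(|e|+|\lambda|+\eta)^2\le\tfrac15e^2(e^2+\lambda^2)+C\eta^2(\eta^2+\lambda^2),$$
by Young's inequality. Both claims follow. □

PROOF OF THEOREM 1. Choose $c_0$ so small that each cell spans less than $\delta$ and $K\ge K_0$, where $K_0=K_0(\nu)$ is as large as required below. The constants in Steps 1–3 depend on $\nu$ but not on $c_0$. Put $s=\sigma n\ell^{-3/2}$ and $\bar s=s+\omega$, and write $u$ for a pair $(w,q)$.

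*Step 1: screening.* Let $W_k$ be the sum of the absolute values of the two pilots of cell $k$, computed from $r(x_i)+\varepsilon_i$ in place of $Y_i$. A pilot is $n/\ell$ times an average of differences of order $\nu+1$ with step $7\ell/n$. So $r$ contributes at most $7\omega$ to it under either (B.1) or (B.2). By (A.1),
$$EW_k^4\le C\bar s^4.\tag{4.1}$$

Suppose that a jump of size $d$ falls inside the kept core. It is the only jump in the cell and lies between the first two guard blocks of the kept half. It therefore adds $-nd/\ell$ to the kept pilot and nothing to the other. The kept pilot is the smaller in absolute value, so $n|d|/\ell\le W_k$.

The jump affects at most one window $w_k$. The indices $i$ for which $(x_i,x_{i+\ell}]$ contains it are consecutive, so the numbers of odd and even such indices in a block differ by at most one. Thus, whether or not the core contains a jump, there are $w_k$ and $\lambda_k$, determined by the guard data, with
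$$|\lambda_k|\le W_k,\qquad |D_{k,wq}\psi-\lambda_kI\{w=w_k\}|\le2W_k/\ell.\tag{4.2}$$

*Step 2: the stochastic part.* Under (B.1), let $b_0$ be linear with slope $r'(x)$ for some $x\in A$, and put $\omega_0=\omega$. Under (B.2), let $b_0=r$ and $\omega_0=0$. In both cases $b_0\in\mathcal B$ and $|D_{ku}(r-b_0)|\le\omega_0$. Put $\theta_k=D_k(m-b_0)$ and $\xi_k=D_k\varepsilon$.

For $b\in\mathcal B$, let $f=b_0-b$, $f_k=D_kf$ and $e_k=f'(z_k)$, where $z_k$ is the first design point of cell $k$. Define
$$B=\sup_A|f'|+g\sup_A|f''|.$$
Each cell spans at most $g/K$, so
$$|f_{ku}|\le B,\qquad|f_{ku}-e_k|\le B/K,\qquad|f_{k+1,u}-f_{ku}|\le CB/K.\tag{4.3}$$

For a set $U$ of coordinates, let $\partial_UG$ be the corresponding mixed derivative and put
$$f_k^U=\prod_{u\in U}f_{ku},\qquad\zeta_{kU}=\partial_UG(\theta_k+\xi_k)-\partial_UG(\theta_k).$$
The polynomial $G$ has degree four and is affine in each coordinate. Therefore
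$$\Gamma(b)-\Gamma(b_0)=\Delta(b)+\sum_{1\le|U|\le3}\frac1K\sum_kf_k^U\zeta_{kU},\tag{4.4}$$
where $\Delta(b)=K^{-1}\sum_k\{G(\theta_k+f_k)-G(\theta_k)\}$.

Given the guard data, $\theta_k$ is fixed, and the six coordinates of $\xi_k$ are independent and centered with variances at most $Cs^2$. Hence $E\zeta_{kU}=0$. Each monomial of $\zeta_{kU}$ has $4-|U|$ factors, at most two of which come from $\theta_k$. By (4.1) and (4.2), $E\zeta_{kU}^2\le C\bar s^{2(4-|U|)}$.

Different cells are independent. So Doob's inequality gives, for $j=1,2,3$,
$$EM_j^2\le C\bar s^{2(4-j)}/K,\qquad\text{where }M_j=\max_{|U|=j}\ \max_{l\le K}\Big|\frac1K\sum_{k\le l}\zeta_{kU}\Big|.\tag{4.5}$$
By (4.3) and summation by parts, the last term of (4.4) is at most $C\sum_{j=1}^3B^jM_j$ in absolute value, simultaneously for all $b\in\mathcal B$.

*Step 3: the drift.* Apply Lemma 1 to $\theta_k+f_k$ and to $\theta_k$, with $\eta=\omega_0+2W_k/\ell+B/K$. Since $|\lambda_k|\le W_k$, we obtain
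$$\Delta(b)\ge\frac1K\sum_k\Big\{\tfrac15e_k^2(e_k^2+\lambda_k^2)-C\omega_0^2(\omega_0^2+\lambda_k^2)\Big\}-\frac{CB^4}{K^2}-CM_0,\tag{4.6}$$
where $M_0=(\ell^{-2}+K^{-2})K^{-1}\sum_kW_k^4$. We claim that the average in (4.6) is at least $cB^4$ whenever $B\ge C_1\omega$, for a large constant $C_1$.

Under (B.1), $|e_k|=B$ for every $k$, and the claim holds term by term.

Under (B.2), $\omega_0=0$. Let $\pi$ be the Taylor polynomial of $f'$ of degree $\nu-1$ at a point of $A$. Then $|f'-\pi|\le2\omega$ and $g|f''-\pi'|\le2\omega$ on $A$. Markov's polynomial inequality gives $g\sup_A|\pi'|\le2\nu^2\sup_A|\pi|$. In particular, $|\pi|\ge\frac12\sup_A|\pi|$ on a subinterval of length $g/(4\nu^2)$. If $K_0$ is large, this subinterval contains at least $cK$ of the points $z_k$. Consequently
$$B^4\le C\Big(K^{-1}\sum_ke_k^4+\omega^4\Big),$$
which proves the claim.

Enlarging $K_0$ absorbs the term $CB^4/K^2$. So, for $B\ge C_1\omega$,
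$$\Gamma(b)-\Gamma(b_0)\ge cB^4-C(M_0+BM_1+B^2M_2+B^3M_3).$$
It follows that every $b\in\mathcal B$ with $\Gamma(b)\le\Gamma(b_0)$ satisfies
$$B\le C\big(\omega+M_0^{1/4}+M_1^{1/3}+M_2^{1/2}+M_3\big).\tag{4.7}$$
By (4.7) and the Arzelà–Ascoli theorem, these $b$ form a compact set modulo constants. Thus a minimizer $\hat b$ exists, and we take a measurable one.

*Step 4: conclusion.* We have $\ell\asymp nh$ and $K\asymp g/h$. Since $h\ge n^{-1/2}$, also $\ell\ge cK$, and (4.1) gives $EM_0\le C\bar s^4/K^2$. By (4.5), (4.7) and Jensen's inequality, the value of $B$ at $\hat b$ satisfies
$$EB^2\le C(\omega^2+\bar s^2K^{-1/3})\le C(\omega^2+s^2K^{-1/3}).$$
Finally, $\sup_A|\hat b'-r'|\le B+\omega$ and $sK^{-1/6}\asymp\sigma n^{-1/2}h^{-4/3}g^{-1/6}$. This proves (3.1). □

The lower bounds in Theorems 2 and 3 compare a random sawtooth with its negative. The first tool is a standard moment comparison for normal mixtures; see Bandeira, Niles-Weed and Rigollet (2020). We include its proof. Below, $Z$ is a standard normal vector independent of everything else.

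**LEMMA 2.** *Let $V$ and $V'$ be random vectors with equal means and covariance matrices, and with norms at most $\mu\le10$. The squared Hellinger distance between the laws of $V+Z$ and $V'+Z$ is at most $C\mu^6$, where $C$ is absolute.*

PROOF. Subtract the common mean, after which the norms are at most $2\mu$. Let $F$ and $F'$ be the two densities relative to the standard normal law $\gamma$. By Jensen's inequality,
$$F(y)=Ee^{\langle V,y\rangle-|V|^2/2}\ge e^{-2\mu^2}.$$
The product of the likelihood ratios for two shifts $v$ and $v'$ has $\gamma$-integral $e^{\langle v,v'\rangle}$. Expanding this exponential gives
$$\int(F-F')^2d\gamma=\sum_{j\ge0}\frac{|EV^{\otimes j}-EV'^{\otimes j}|^2}{j!}\le4\sum_{j\ge3}\frac{(2\mu)^{2j}}{j!}.$$
Now use $(\sqrt F-\sqrt{F'})^2\le(F-F')^2/F$. □

To respect the spacing, our random jump points will be dependent. The next lemma shows that the bound for independent blocks survives this dependence.

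**LEMMA 3.** *Let $\chi_1,\dots,\chi_{J+1}$ be independent. Let $X=(X_1,\dots,X_J)$, where each $X_k$ is a vector function of $(\chi_k,\chi_{k+1})$ with $EX_k=0$ and $|X_k|\le\mu\le1$. If at most $N$ of the $X_k$ are not identically zero, then*
$$\mathrm{TV}(X+Z,-X+Z)\le C\sqrt N\mu^3.$$

PROOF. We use the decomposition of Hoeffding (1948), $X=\sum_SX^S$. Here $X^{\{k\}}=E(X\mid\chi_k)$, which vanishes outside blocks $k-1$ and $k$. The component $X^{\{k,k+1\}}$ has $k$th block
$$X_k-E(X_k\mid\chi_k)-E(X_k\mid\chi_{k+1})$$
and vanishes elsewhere. Each $X^S$ depends only on the $\chi_j$ with $j\in S$, and has mean zero in each of them separately. Every block of every signed sum $\sum_S\pm X^S$ has norm at most $5\mu$.

We pass from $X$ to $-X$ in eight rounds. A round fixes a residue class modulo 4 and one of the two types $S=\{k\}$ or $S=\{k,k+1\}$. It reverses the signs of all components of that type with $k$ in that class.

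Consider one round, and condition on the variables $\chi_{k+2}$ for all integers $k$ in the class. Indices out of range are ignored. The groups of blocks $\{k-2,k-1,k,k+1\}$ are then independent, both before and after the round, because such a group depends only on the free variables $\chi_{k-1},\chi_k,\chi_{k+1}$. Within this group the round exchanges $R+X^S$ and $R-X^S$, where $R$ is a signed sum of restrictions of other components.

The conditional mean of $X^S$ is zero. For any $S'\ne S$, one of $k-1,k,k+1$ belongs to exactly one of $S$ and $S'$. Indeed, take an element of $S\setminus S'$ if there is one. Otherwise $S=\{k\}$ and $S'=\{k,k\pm1\}$. Integrating over that variable shows that $X^S(X^{S'})^T$ has conditional mean zero. Hence $R+X^S$ and $R-X^S$ have the same conditional first and second moments.

Their norms are at most $10\mu$, and at most $N$ groups are nonzero. Squared Hellinger distance is subadditive over products, so Lemma 2 bounds the conditional total variation distance of the round by $C\sqrt N\mu^3$. Average over the conditioning variables and add the eight rounds. □

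**LEMMA 4.** *Assume (A.2), $1/n\le\delta\le1/10$ and $\delta\le g\le1$. Let $r\in C^2[0,1]$ satisfy $r(0)=0$, $|r'|\le\rho$ and $|r''|\le\rho/g$, and let $r'$ vanish outside an interval of length $g$. There is an absolute constant $c_1>0$ such that the following holds if*
$$\rho\le c_1\sigma n^{-1/2}\delta^{-4/3}g^{-1/6}.$$
*There is a random $\psi\in\Psi_\delta$ for which the marginal laws of the data under $r+\psi$ and under $-r-\psi$ have total variation distance at most $1/2$. Moreover, $\psi(1)=-r(a)$ for a nonrandom $a\ge1-6\delta$.*

PROOF. Put $a_k=(5k+1)\delta$, and let $J$ be the largest index with $a_J\le1-\delta$. Take independent fair bits $\kappa_k$ and independent uniform variables $U_k$ on $(0,1)$. For $1\le k\le J$, set
$$T_k=a_{k-1}+5\delta V_k,\qquad V_k=\frac{\kappa_k}2+\frac{\kappa_{k+1}}4+\frac{U_k}4.$$
Each $T_k$ is uniform on $(a_{k-1},a_k)$. The shared bit ensures that
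$$1+V_{k+1}-V_k\ge1-\frac{\kappa_k}2-\frac{U_k}4\ge\frac14,$$
so $T_{k+1}-T_k>\delta$.

Let $y_0=0$ and $y_k=r(a_k)$ for $k\ge1$. Give $\psi$ a jump of size $y_{k-1}-y_k$ at $T_k$, omitting zero jumps. Then $\pm\psi\in\Psi_\delta$ and $\psi(1)=-r(a_J)$. For $x\in[a_{k-1},a_k)$,
$$m(x)=r(x)-y_{k-1}-(y_k-y_{k-1})I\{x\ge T_k\}.$$

For $k\ge2$, $Em$ on this interval is the error of linear interpolation of $r$. It is at most $C\rho\delta^2/g$ in absolute value, and it vanishes on all but $Cg/\delta$ intervals. On $[0,a_1)$ and $[a_J,1]$ we have $|m|\le12\rho\delta$. With $\mu=6\rho\delta(6n\delta)^{1/2}/\sigma$, it follows that
$$\sum_i\{Em(x_i)\}^2\le C\sigma^2\mu^2.\tag{4.8}$$

Let $X_k$ be the vector of values of $(m-Em)/\sigma$ at the design points in $[a_{k-1},a_k)$. Outside these intervals $m$ is nonrandom. We have $|X_k|\le\mu\le Cc_1(\delta/g)^{1/6}$. For small $c_1$, Lemma 3 applies with $\chi_k=(\kappa_k,U_k)$ and $N\le Cg/\delta$. By (4.8), restoring the means $\pm Em$ costs at most $C\mu$ in total variation. The distance is therefore at most
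$$C\mu+C(g/\delta)^{1/2}\mu^3\le C(c_1+c_1^3)\le\tfrac12.\qquad\square$$

We use Lemma 4 through the usual two-point argument. If a functional equals $v$ under one prior and $-v$ under the other, then any estimator has error at least $|v|$ with probability at least $1/4$ under one of the priors.

PROOF OF THEOREM 2. First note that
$$\big(E|\hat\psi(1)-\psi(1)|^2\big)^{1/2}\le2\Big(E\sup_x|\hat r(x)-r(x)+r(0)|^2\Big)^{1/2}+C\sigma(n\delta)^{-1/2},\tag{4.9}$$
because $\psi=0$ on $[0,\delta)$ and $\psi=\psi(1)$ on $(1-\delta,1]$.

For (i), Theorem 1 with $g=1$ and $\omega=0$, together with (4.9), gives the upper bounds. For the lower bounds, apply Lemma 4 with $g=1$, $r(x)=\rho x$ and $\rho=c_1\sigma n^{-1/2}\delta^{-4/3}$. The slopes are $\pm\rho$ and the total jumps are $\mp\rho a$, with $a\ge2/5$.

For (ii), put
$$g_0=n^{-1/(2\alpha+1)},\qquad g_1=(n\delta^{8/3})^{-3/(6\alpha-5)},\qquad g=\max(g_0,g_1).$$
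Then $n^{-1/2}\le g\le1$, and (3.3) is of order $g^{\alpha-1}$. Apply Theorem 1 on an interval of length $g$ containing $x_0$, using (B.1) if $\alpha\le2$ and (B.2) otherwise. In both cases $\omega\le Lg^{\alpha-1}$. Also
$$n^{-1/2}h^{-4/3}g^{-1/6}=\max\big(g_0^{\alpha+1/2}g^{-3/2},\ g_1^{\alpha-5/6}g^{-1/6}\big)\le g^{\alpha-1}.$$
This proves the upper bound.

For the lower bound, fix a smooth function $\phi$ supported in $[-1/2,1/2]$ with $\phi(0)=\phi'(0)=1$. First take $\psi=0$ and
$$r(x)=\pm cg_0^\alpha\phi\big((x-x_0)/g_0\big).$$
For small $c$ both trends belong to $\mathcal H(\alpha,L)$, and $\sum_ir(x_i)^2\le Cc^2$. This gives a lower bound of order $g_0^{\alpha-1}$.

Now suppose that $g_1>g_0$. Since $(g_1/g_0)^{\alpha-5/6}=(g_0/\delta)^{4/3}$, we have $\delta<g_0<g_1$. Define $r$ by $r(0)=0$ and
$$r'(x)=cg_1^{\alpha-1}\phi\big((x-x_0)/g_1\big).$$
For small $c$, $\pm r\in\mathcal H(\alpha,L)$. Lemma 4 applies with $g=g_1$, because $g_1^{\alpha-1}=n^{-1/2}\delta^{-4/3}g_1^{-1/6}$. This gives a lower bound of order $g_1^{\alpha-1}$. □

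PROOF OF THEOREM 3. In (i), $g\to0$ and $g\ge cn^{-1/4}$. The bias term $\omega$ tends to zero uniformly over the intervals of the partition, and uniformly over any family with equicontinuous derivatives. Moreover,
$$n^{-1/2}h^{-4/3}g^{-1/6}\le C\max\big\{(n\delta^{8/3})^{-11/24},\ n^{-1/8}\big\}\to0.$$
Since $\sup|\hat r-r+r(0)|\le\sum_Ag\sup_A|\hat b'-r'|$, the claim follows from Theorem 1, Minkowski's inequality and (4.9).

In (ii), there are a constant $C_2$ and a subsequence along which $\delta\le\delta':=C_2n^{-3/8}$. Then $\Psi_{\delta'}\subset\Psi_\delta$. Apply Lemma 4 with spacing $\delta'$, $g=1$ and $r(x)=\beta x$, where $\beta=c_1\sigma C_2^{-4/3}$. □

PROOF OF THEOREM 4. Suppose first that $n\delta^3\to\infty$. Cut the data into consecutive blocks of $nw$ observations, where $n^{-1/3}\ll w\ll\delta$. Truncate each difference of consecutive block means to $[-Lw,Lw]$, and let $\hat T$ be the sum of the truncated differences.

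The corresponding differences for $r$ lie in $[-Lw,Lw]$ and sum to $r(1)-r(0)+O(Lw)$. A difference unaffected by jumps has expected absolute error at most $C\sigma(nw)^{-1/2}$. At most $2/\delta$ differences are affected, each with error at most $2Lw$. Hence
$$E|\hat T-r(1)+r(0)|\le C\{\sigma(nw^3)^{-1/2}+Lw/\delta\}\to0.$$
The last block mean minus the first block mean minus $\hat T$ is then uniformly consistent for $\psi(1)$.

For the lower bound we may pass to a subsequence and enlarge $\delta$, so that $\delta=C_2(n\log n)^{-1/3}$. We match Fourier transforms on an interval, as Cai and Jin (2010) and Kotekal and Gao (2024) do for mean-shift models.

*A signed measure.* Put $\tau=\sigma^{-1}(12n\delta\log n)^{1/2}$. Let $\Lambda$ be the odd triangular wave of period $4\tau$ with $\Lambda(t)=t$ for $|t|\le\tau$. As in the interpolation formula of Riesz (1914), its Fourier series is
$$\Lambda(t)=\frac{8\tau}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}{2\tau}.$$
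Thus $i\Lambda(t)=\int e^{itz}Q(dz)$ for an odd signed measure $Q=Q_+-Q_-$ whose two parts each have mass $\tau/2$.

Let $\varphi_y$ be the $N(y,\sigma^2I)$ density, and let $\partial_v\varphi_y$ be its derivative with respect to $y$ in direction $v$. We claim that
$$\Big\|\int\varphi_{y+zv}\,Q(dz)-\partial_v\varphi_y\Big\|_1\le C\tau/n\qquad\text{if }|v|^2\le6n\delta.\tag{4.10}$$
This is trivial for $v=0$. Otherwise, integrating out the directions orthogonal to $v$ shows that the left side equals $\|Q*\gamma_\varsigma+\gamma_\varsigma'\|_1$, where $\gamma_\varsigma$ is the $N(0,\varsigma^2)$ density and $\varsigma=\sigma/|v|$. Convolution with a probability density does not increase the $L^1$ norm. So it suffices to take $\varsigma=\sigma(6n\delta)^{-1/2}$, for which $\varsigma\tau=(2\log n)^{1/2}$.

After a dilation, which preserves the $L^1$ norm, the Fourier transform of $Q*\gamma_\varsigma+\gamma'_\varsigma$ is $i\varsigma^{-1}F(t)$, where
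$$F(t)=\{\varsigma\Lambda(t/\varsigma)-t\}e^{-t^2/2}.$$
The expression in braces is 2-Lipschitz and vanishes for $|t|\le\varsigma\tau$. Therefore $\|F\|_2+\|F'\|_2\le Ce^{-\varsigma^2\tau^2/2}=C/n$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the $L^1$ norm is at most $C\varsigma^{-1}/n\le C\tau/n$. This proves (4.10).

*The priors.* Use the points $a_0,\dots,a_J$ of Lemma 4, and let $A_k=[a_{k-1}+2\delta,a_{k-1}+3\delta]$. Given $u_k\in[-L,L]$, let $r(0)=0$, $r'=u_k$ on $A_k$ and $r'=0$ elsewhere. Given real numbers $z_k$, let $\psi$ jump by $z_k$ at an independent uniform point $T_k$ of $A_k$, and by $-u_k\delta-z_k$ at $a_k$. Then $r$ is $L$-Lipschitz, $\psi\in\Psi_\delta$ and
$$r(1)=-\psi(1)=\delta\sum_ku_k.$$

Outside $[a_0,a_J)$ we have $m=0$. On $[a_{k-1},a_k)$ the mean vector of the data is $u_k\delta\bar v+z_kv$, where $v=(I\{x_i\ge T_k\})_i$ and $\bar v=Ev$. Note that $|v|^2\le6n\delta$.

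The number $a=L\delta\tau$ does not depend on $n$. Draw the pairs $(u_k,z_k)$ independently from one of the two probability laws
$$\Pi_\pm=\frac1{1+a}\Big\{\text{unit mass at }(\pm L,0)+\delta\,\mathrm{Leb}_{[-L,L]}\otimes Q_\mp\Big\}.$$
Since $\partial_v$ is linear in $v$,
$$\varphi_{L\delta\bar v}-\varphi_{-L\delta\bar v}=\delta\int_{-L}^LE\,\partial_v\varphi_{u\delta\bar v}\,du,$$
where $E$ averages over $T_k$. The two marginal densities of the data on $[a_{k-1},a_k)$ therefore differ by
$$\frac\delta{1+a}\int_{-L}^LE\Big\{\partial_v\varphi_{u\delta\bar v}-\int\varphi_{u\delta\bar v+zv}\,Q(dz)\Big\}du.$$
By (4.10), this has $L^1$ norm at most $C/n$. The intervals are independent, so the two laws of the full sample are within $CJ/n\to0$ in total variation.

Under the two priors $Eu_k=\pm L/(1+a)$. By the law of large numbers, $r(1)=-\psi(1)$ converges in probability to $\pm L/\{5(1+a)\}$. These limits are distinct, so neither functional has a uniformly consistent estimator. □

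## References

ABRAHAM, K., BALANOV, A., BENDORY, T. and ESTEVE-YAGÜE, C. (2025). Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.

BALANOV, A., KREYMER, S. and BENDORY, T. (2025). A note on the sample complexity of multi-target detection. arXiv:2501.11980.

BANDEIRA, A. S., NILES-WEED, J. and RIGOLLET, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2** 25–75.

BARNDORFF-NIELSEN, O. E. and SHEPHARD, N. (2004). Power and bipower variation with stochastic volatility and jumps. *J. Financial Econometrics* **2** 1–37.

BENDORY, T., BOUMAL, N., LEEB, W., LEVIN, E. and SINGER, A. (2019). Multi-target detection with application to cryo-electron microscopy. *Inverse Problems* **35** 104003.

CAI, T. T. and JIN, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

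HAO, N., NIU, Y. S. and XIAO, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KOTEKAL, S. and GAO, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

MÜLLER, H. G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

MÜLLER, H. G. and STADTMÜLLER, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27** 299–337.

PEIN, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

RIESZ, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* **23** 354–368.

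STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

WILLIAMS, S. D. P. (2003). Offsets in Global Positioning System time series. *J. Geophys. Res.* **108** (B6) 2310.

WU, J. S. and CHU, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Ann. Statist.* **21** 1545–1566.

WU, W. and ZHOU, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

YIN, Y. Q. (1988). Detection of the number, locations and magnitudes of jumps. *Comm. Statist. Stochastic Models* **4** 445–455.
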